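# Computing and Differentiating the Hyperbolic Fréchet Mean in Linear Time, Regardless of Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic neural networks use the Fréchet mean for aggregation and normalization. Lou et al. (2020) gave a hyperparameter-free solver for this mean and proved that it converges, while the available running-time bounds from Riemannian optimization grow with the diameter of the data. In this paper, we remove that dependence. For $t$ weighted points in $n$-dimensional hyperbolic space, we give a deterministic, hyperparameter-free algorithm that reaches accuracy $\epsilon$ in $O\big(nt\log(1/\epsilon)/\log\log(1/\epsilon)\big)$ real operations. The implied constant is independent of the points, weights, dimension and curvature. We then obtain the same bound for backpropagation to all points and weights. Finally, we show that the solver of Lou et al. can need $\Omega(R\log(R/\epsilon))$ iterations on data of radius $R$.

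## 1. Introduction

The Euclidean mean of $t$ points in $\mathbb R^n$ costs $O(nt)$ operations wherever the points lie, and so does its backward pass. Its hyperbolic counterpart, the Fréchet mean, is defined by a minimization problem. Lou et al. (2020) turned it into a network layer by giving a convergent solver (their Theorem 5.1) and a formula for the derivative (their Theorem 5.2). The first result has no rate. The second assumes that the mean is known exactly and inverts an $n\times n$ Hessian.

The obstacle to a uniform guarantee is conditioning. On data of radius $R$, the Hessian can have condition number of order $R$. Widely spread data are also the reason for using hyperbolic space, since embeddings of deep trees have large radius. We show that spread has no effect on the worst-case operation count. Our contributions are the following.

- We compute the mean in $O(nt\log(1/\epsilon)/\log\log(1/\epsilon))$ operations. After an $O(nt)$ initialization, the $j$-th iterate has error $O(2^{-2^j})$ on every input (Theorem 4.5).
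- We compute the gradients with respect to all points and weights at the same cost, with error bounds that account for the inexact forward pass (Theorem 4.6).
- We prove that the iteration count of the solver of Lou et al. can grow at least linearly with the radius (Proposition 5.1).

Two geometric facts drive the algorithm. The Hessian is always within a factor of two of a multiple of the identity minus a rank-one matrix. Moreover, one can list a bounded number of geodesics such that a coarse line search along one of them lands a bounded number of steps from the region of quadratic convergence.

## 2. Related Work

**Computing the Fréchet Mean.** The classical solver is gradient descent (Karcher, 1977). In hyperbolic space, the analysis of Martínez-Rubio et al. (2024) gives $O(R\log(R/\epsilon))$ iterations for data of radius $R\ge1$. Bounds for accelerated methods (Kim & Yang, 2022) also grow polynomially with $R$. Hirai et al. (2023) prove that the squared distance is self-concordant, which yields local quadratic convergence of Newton's method. Their global interior-point bound for the mean matches gradient descent up to logarithms (their Section 6.4). We know of no earlier algorithm for the hyperbolic mean with an operation count independent of $R$.

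**The Cost of Negative Curvature.** For general strongly convex functions on hyperbolic space, black-box methods need nearly linearly many queries in the radius (Hamilton & Moitra, 2021; Criscitiello & Boumal, 2022), even with higher derivatives (Han, 2026). These bounds do not apply to our algorithm, which reads the data points. Criscitiello & Kim (2025) localize the minimizer of a horospherically convex function in $O(\log R)$ queries. That class is not closed under addition, and their methods for sums assume an oracle for the weighted Fréchet mean.

**Tools from Other Settings.** We use the Frequent Directions sketch (Liberty, 2013), which has previously been applied to Hessians in ridge regression (Dickens, 2020). Our conjugate gradient estimate follows Winther (1980). The Taylor bounds follow Bach (2010), the clipped step adapts box-constrained Newton methods (Cohen et al., 2017), and the local analysis is a rescaled form of the self-concordance argument of Hirai et al. We also use the inductive mean (Sturm, 2003), prune-and-search (Megiddo, 1983), and repeated halving in the spirit of Matoušek (1995).

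## 3. Background

### 3.1. Hyperbolic Geometry Background

We work in hyperbolic space of dimension $n\ge2$ and curvature $K<0$. Rescaling distances by $\sqrt{|K|}$ reduces everything to $K=-1$, which we assume except in the statements of Theorems 4.5 and 4.6. We write $|v|$ for the Riemannian norm and identify tangent spaces along a geodesic by parallel transport.

**Upper half-space model:** A point is a pair $(\xi,h)\in\mathbb R^{n-1}\times(0,\infty)$, and we call $\xi$ its *shadow*. Any two distinct points of the ideal boundary $\mathbb R^{n-1}\cup\{\infty\}$ are joined by a unique geodesic. Horizontal translations and dilations are isometries.

**Klein coordinates:** The map

$$k(\xi,h)=\frac{(2\xi,\ |\xi|^2+h^2-1)}{|\xi|^2+h^2+1},\qquad k(\infty)=(0,\dots,0,1)\tag{1}$$

sends geodesics to straight chords of the unit ball. It sends the point at distance $r$ from $(0,1)$ in the unit direction $u$ to $u\tanh r$. On the boundary it is inverse stereographic projection. Writing $k(\xi)=k(\xi,0)$ and $\chi(\xi)=|k(\xi)-k(\infty)|$, we have

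$$|k(\xi)-k(\xi')|=\tfrac12|\xi-\xi'|\,\chi(\xi)\chi(\xi').\tag{2}$$

**Squared distance:** Let $\phi(r)=r\coth r$, with $\phi(0)=1$. Elementary calculation gives

$$\max(1,r)\le\phi\le1+r,\quad 0\le\phi'\le1,\quad (\phi-1)\coth r=r-\phi',\quad \phi-1\le\phi\tanh^2r.\tag{3}$$

If $\log_yx=ru$ with $r=d(x,y)$ and $|u|=1$, then $\frac12d(x,\cdot)^2$ has gradient $-\log_yx$ at $y$ and Hessian

$$H_y^x=\phi(r)I-(\phi(r)-1)uu^\top.\tag{4}$$

### 3.2. Background on the Fréchet Mean

**Mean and mean deviation:** Fix points $x_1,\dots,x_t$ and positive weights with $\sum_lw_l=1$. The Fréchet mean $\mu$ is the unique minimizer of

$$f(y)=\tfrac12\sum_lw_l\,d(x_l,y)^2.$$

We set $m=\sum_lw_l\,d(\mu,x_l)$ and $\bar m=\min(m,|K|^{-1/2})$.

**Derivatives:** The gradient and Hessian of $f$ are $g_y=-\sum_lw_l\log_yx_l$ and $H_y=\sum_lw_lH_y^{x_l}$. With $L_y=\sum_lw_l\phi(d(x_l,y))$, we have $I\preceq H_y\preceq L_yI$. Let $\lambda_y$ be the least eigenvalue of $H_y$, and put $\|v\|_y=\langle v,H_yv\rangle^{1/2}$ and $\|v\|_y^*=\langle v,H_y^{-1}v\rangle^{1/2}$.

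**Normalized gap and decrement:** We measure progress by

$$\Gamma(y)=\frac{f(y)-f(\mu)}{\lambda_\mu},\qquad \nu(y)=\frac{\|g_y\|_y^*}{\sqrt{\lambda_y}}.$$

### 3.3. Model of Computation

We count exact operations on real numbers: arithmetic, comparison, $\sqrt{\cdot}$, $\exp$, $\log$, and diagonalization of a symmetric matrix of order at most $256$. A distance, exponential map, logarithmic map or change of model costs $O(n)$. Hence $f(y)$, $g_y$ and a product $H_yv$ each cost $O(nt)$. Any order statistic of $t$ numbers can be found in $O(t)$ operations (Blum et al., 1973).

All constants written as $C$, $O(\cdot)$ or $\asymp$ are absolute. For $0<\epsilon\le1/100$, we write $\Lambda(\epsilon)=\log(1/\epsilon)/\log\log(1/\epsilon)$.

## 4. A Linear-Time Hyperbolic Fréchet Mean

A uniform bound requires us to overcome two difficulties:

1. The Hessian can be arbitrarily ill-conditioned.
2. The usual initial guesses can be arbitrarily far from the mean.

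### 4.1. Forward Computation

#### 4.1.1. A Rank-One Preconditioner

By (4), $L_yI-H_y$ is a sum of positive semidefinite rank-one terms with total trace $L_y-1$. This trace identity makes a rank-one sketch sufficient.

**Proposition 4.1.** *For any $y$, one can compute in $O(nt)$ operations a factored matrix $S_y\succeq0$ of rank at most one such that $P_y=L_yI-S_y$ satisfies $H_y\preceq P_y\preceq2H_y$. Moreover, $k$ steps of conjugate gradients (CG) for $H_yz=a$, started at $0$ and preconditioned by $P_y$, cost $O(knt)$ and give $z_k$ with*

$$\|z_k-z\|_y\le(2/k)^k\|z\|_y,\qquad\|z_k\|_y\le\|z\|_y.$$

*Proof.* See Appendix B. ∎

In particular, $\hat\nu(y)=\big(\langle g_y,P_y^{-1}g_y\rangle/\lambda_{\min}(P_y)\big)^{1/2}$ costs $O(nt)$ and satisfies $\nu/2\le\hat\nu\le\nu$.

#### 4.1.2. Localizing the Mean

The initialization uses two subroutines. The first finds a point near every heavy cluster, at all scales simultaneously.

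**Lemma 4.2.** *Given $t$ points of $\mathbb R^{n-1}$ with probability weights, one can compute in $O(nt)$ operations a set $N$ of at most $128$ points such that $\operatorname{dist}(z,N)\le8\rho$ for every closed ball $B(z,\rho)$ of mass at least $1/20$.*

**Lemma 4.3.** *Given a geodesic line $\gamma$, one can compute in $O(nt)$ operations at most three points of $\gamma$, one of which is within distance $C$ of the minimizer of $f$ on $\gamma$.*

These are proved in Appendices C.1 and C.2.

> **Algorithm 1: Localization**
>
> 1. Set $o=x_1$. For $l=2,\dots,t$, set $o\leftarrow\exp_o\big(\frac{w_l}{w_1+\dots+w_l}\log_ox_l\big)$.
> 2. Set $M=\sum_lw_l\,d(o,x_l)$ and $p_l=w_l\,(1+M+d(o,x_l))/(1+2M)$.
> 3. Apply Lemma 4.2 to the shadows of the $x_l$, with weights $p_l$, to obtain $N$.
> 4. Apply Lemma 4.3 to every geodesic joining two points of $N\cup\{\infty\}$.
> 5. Among the resulting points and $o$, return one with the least value of $f$.

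**Proposition 4.4.** *Algorithm 1 uses $O(nt)$ operations and returns $y$ with $\Gamma(y)\le C\bar m^2$. Also, $m/2\le M\le2m$.*

*Proof.* See Appendix C.3. ∎

#### 4.1.3. The Complete Algorithm

> **Algorithm 2: Fréchet mean to accuracy $\epsilon$**
>
> 1. Obtain $y$ and $M$ from Algorithm 1.
> 2. While $\hat\nu(y)>1/100$, take a *clipped step*. Split $-\frac12P_y^{-1}g_y$ into its components in the range and kernel of $S_y$. Shorten each component to length $1/5$ if it is longer, let $v$ be their sum, and set $y\leftarrow\exp_yv$.
> 3. Set $y_0=y$. For $j=0,1,\dots$:
>    - If $\hat\nu(y_j)\le\epsilon\min(1,M/2)/100$, return $y_j$.
>    - Let $\eta_j=2^{-2^j}/25$, and let $k_j$ be the least positive integer $k$ with $(2/k)^k\le\eta_j$.
>    - Run $k_j$ preconditioned CG steps on $H_{y_j}z=g_{y_j}$, and set $y_{j+1}=\exp_{y_j}(-z_{k_j})$.

The only inputs are the data and the target accuracy.

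**Theorem 4.5.** *For every dimension $n\ge2$, curvature $K<0$, collection of $t$ weighted points and $0<\epsilon\le1/100$, Algorithm 2 returns a point $y$ with*

$$d(y,\mu)\le\epsilon\,\min\big(m,|K|^{-1/2}\big)$$

*in $O(nt\,\Lambda(\epsilon))$ operations. Steps 1 and 2 cost $O(nt)$ in total, and the iterates of Step 3 satisfy $d(y_j,\mu)\le C\,2^{-2^j}\bar m$.*

*Proof.* See Appendix D. ∎

**Remark.** The constant in Lemma 4.2 is enormous, but this lemma serves only to avoid randomness. The proof of Proposition 4.4 applies it to at most two balls, both determined by the data. Thus two shadows sampled independently from $p$ work as $N$ with probability at least $1/400$. If we repeat this localization before each clipped step and keep the better point, the same accuracy is guaranteed and the operation bound holds in expectation. This variant diagonalizes only $2\times2$ matrices.

### 4.2. Backward Computation

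Let $\mathcal L$ be a loss with gradient $a$ at $\mu$, and define $\Theta(x;y,z)=\langle z,\log_yx\rangle$. Differentiating $\sum_lw_l\log_\mu x_l=0$ gives the formula of Lou et al. in the form

$$\operatorname{grad}_{x_l}(\mathcal L\circ\mu)=w_l\operatorname{grad}_x\Theta(x_l;\mu,z),\qquad \partial_{w_l}(\mathcal L\circ\mu)=\Theta(x_l;\mu,z),\qquad z=H_\mu^{-1}a.\tag{5}$$

Here $\mu$ is regarded as a function of unconstrained positive weights. On the hyperboloid, $\Theta$ is the Lorentz product of $z$ and $x$ multiplied by $d(x,y)/\sinh d(x,y)$, so $\Theta$ and its gradient cost $O(n)$. We evaluate (5) at the computed mean and obtain $z$ by preconditioned CG.

**Theorem 4.6.** *Let $y$ be the output of Algorithm 2, and let $a$ be a tangent vector at $y$, identified with its parallel transport to $\mu$. In $O(nt\,\Lambda(\epsilon))$ operations, one can compute all $2t$ derivatives in (5), with error at most $\epsilon w_l|a|$ for $x_l$ and at most $\epsilon\big(|K|^{-1/2}+d(\mu,x_l)\big)|a|$ for $w_l$.*

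*Proof.* See Appendix E. ∎

The errors in the point gradients therefore sum to at most $\epsilon|a|$.

## 5. Case Study: Two Distant Points

On the hyperboloid, the solver of Lou et al. starts at $x_1$ and repeatedly replaces $y$ by the normalization of $\sum_lw_l(d_l/\sinh d_l)\,x_l$, where $d_l=d(x_l,y)$. Their Poincaré version minimizes the same upper bound and has the same iterates. No analysis of this iteration can give a bound independent of the spread.

**Proposition 5.1.** *For two equally weighted points at distance $2R\ge8$, this solver needs at least $\frac R4\log\frac R{2\epsilon}$ iterations to come within $\epsilon$ of $\mu$.*

*Proof.* Parametrize the line through the points by arclength $s$, with $x_1$ at $R$ and $x_2$ at $-R$. Since $d/\sinh d$ decreases, the update is an increasing map of $[0,R]$ into itself. In Klein coordinates centered at $y$, the next iterate is $-g_y/L_y$. The update is therefore $s\mapsto s-\operatorname{artanh}(s/L_y)$, where $L_y\ge R$. For $s\le R/2$, this is at least $(1-2/R)s$. Monotonicity and induction give $s_j\ge\frac R2(1-2/R)^j\ge\frac R2e^{-4j/R}$. ∎

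## 6. Conclusion and Future Work

We have shown that, at any fixed accuracy, the hyperbolic Fréchet mean and its backward pass cost a constant multiple of their Euclidean counterparts. The dependence on the accuracy is sublogarithmic.

These results count exact real operations. The constants are very large, and we make no claim about floating-point stability or practical speed. Future work could study the sampled variant in finite precision and ask whether similar bounds hold under variable negative curvature.

## References

Bach, F. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., and Tarjan, R. E. Time bounds for selection. *Journal of Computer and System Sciences*, 7, 1973.

Cohen, M. B., Mądry, A., Tsipras, D., and Vladu, A. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *FOCS*, 2017.

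Criscitiello, C. and Boumal, N. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In *COLT*, 2022.

Criscitiello, C. and Kim, J. Horospherically convex optimization on Hadamard manifolds, Part I: Analysis and algorithms. arXiv:2505.16970, 2025.

Dickens, C. Ridge regression with Frequent Directions: Statistical and optimization perspectives. arXiv:2011.03607, 2020.

Hamilton, L. and Moitra, A. A no-go theorem for robust acceleration in the hyperbolic plane. In *NeurIPS*, 2021.

Han, A. The blessing and curse of curvature in higher-order optimization: Horospherical versus geodesic convexity. arXiv:2608.06719, 2026.

Hirai, H., Nieuwboer, H., and Walter, M. Interior-point methods on manifolds: theory and applications. arXiv:2303.04771, 2023.

Karcher, H. Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, 30, 1977.

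Kim, J. and Yang, I. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. In *ICML*, 2022.

Liberty, E. Simple and deterministic matrix sketching. In *KDD*, 2013.

Lou, A., Katsman, I., Jiang, Q., Belongie, S., Lim, S.-N., and De Sa, C. Differentiating through the Fréchet mean. In *ICML*, 2020. arXiv:2003.00335.

Martínez-Rubio, D., Roux, C., and Pokutta, S. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429, 2024.

Matoušek, J. Approximations and optimal geometric divide-and-conquer. *Journal of Computer and System Sciences*, 50, 1995.

Megiddo, N. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM Journal on Computing*, 12, 1983.

Saad, Y. *Iterative Methods for Sparse Linear Systems*. SIAM, 2nd edition, 2003.

Sturm, K.-T. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 2003.

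Winther, R. Some superlinear convergence results for the conjugate gradient method. *SIAM Journal on Numerical Analysis*, 17, 1980.

## A. Variation of the Hessian

**Lemma A.1.** *Let $v$ be tangent at $y$, let $\gamma(\tau)=\exp_y(\tau v)$, and put $E=\|v\|_y/\sqrt{\lambda_y}$, so that $E\ge|v|$. Then*

$$\frac{\|v\|_y^2}{2(1+|v|)}\le f(\exp_yv)-f(y)-\langle g_y,v\rangle\le\frac{e^{2|v|}}2\|v\|_y^2.\tag{6}$$

*If $E\le1/4$, then for $0\le\tau\le1$,*

$$(1-2E)^2H_y\preceq H_{\gamma(\tau)}\preceq(1+2E)^2H_y.\tag{7}$$

*Proof.* (1) **Differentiating one term.** Let $z$ be parallel along $\gamma$, and fix $x$. Use $r,u$ as in (4), and let $\perp$ denote the component orthogonal to $u$. Put

$$Q=\langle z,H^x_\gamma z\rangle=|z|^2+(\phi-1)|z^\perp|^2\ge\phi|z^\perp|^2.$$

Away from $x$, we have $r'=-\langle u,v\rangle$ and $u'=-(\coth r)v^\perp$. By (3),

$$Q'=-\phi'\langle u,v\rangle|z^\perp|^2+2(r-\phi')\langle u,z\rangle\langle v^\perp,z^\perp\rangle,\tag{8}$$

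where $0\le\phi'\le1$ and $0\le r-\phi'\le\phi$. The bounds below extend through $x$ by continuity.

(2) **Proof of (6).** Taking $z=v$ in (8) gives $|Q'|\le2\phi|v||v^\perp|^2\le2|v|Q$. Summing over the data and integrating,

$$e^{-2\tau|v|}\|v\|_y^2\le\|v\|_{\gamma(\tau)}^2\le e^{2\tau|v|}\|v\|_y^2.$$

The middle expression in (6) equals $\int_0^1(1-\tau)\|v\|^2_{\gamma(\tau)}d\tau$. The upper bound follows, and the lower bound follows from $e^{-2\tau|v|}\ge(1-\tau)^{2|v|}$.

(3) **Proof of (7).** For general $z\ne0$, sum (8) over the data and apply Cauchy–Schwarz:

$$\big|(\|z\|_\gamma^2)'\big|\le|v||z|^2+2|z|\,\|v\|_\gamma\|z\|_\gamma\le3|z|\,\|v\|_\gamma\|z\|_\gamma.$$

Since $|z|\le\|z\|_y/\sqrt{\lambda_y}$ and $\|v\|_\gamma\le e^{1/4}\|v\|_y$, we get $\big|(\|z\|_\gamma)'\big|\le\frac32e^{1/4}E\|z\|_y\le2E\|z\|_y$. Integration gives (7). ∎

**Corollary A.2.** *For every $y$:*

- *(a) $d(y,\mu)\le1+2\Gamma(y)$.*
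- *(b) If $\Gamma(y)\le1/600$, then $\nu(y)\le5\sqrt{\Gamma(y)}$.*
- *(c) If $\nu(y)\le1/6$, then $d(y,\mu)\le\|\log_y\mu\|_y/\sqrt{\lambda_y}\le3\nu(y)$.*

*Proof.* Apply Lemma A.1 at $\mu$, with $v=\log_\mu y$ and $r=|v|$. By (6), $r^2\le E^2\le2(1+r)\Gamma$. This gives (a), and then $E^2\le4\Gamma(1+\Gamma)$.

If $\Gamma\le1/600$, it follows that $E\le1/12$. Since $g_y=\int_0^1H_{\gamma(\tau)}v\,d\tau$, (7) gives $\|g_y\|_\mu^*\le(1+2E)^2\|v\|_\mu$. Changing the dual norm and $\sqrt\lambda$ from $\mu$ to $y$ costs a factor $(1-2E)^{-1}$ each. Hence $\nu\le(7/5)^2E\le5\sqrt\Gamma$.

For (c), apply (6) at $y$ with $v=\log_y\mu$. Since $f(\mu)\le f(y)$, we have $\|v\|_y\le2(1+|v|)\|g_y\|_y^*$. For this choice of $v$, it follows that $E\le2(1+E)\nu$, so $E\le3\nu$. ∎

## B. Derivation of the Preconditioner

We first recall Frequent Directions (Liberty, 2013), with its short proof.

**Lemma B.1.** *Let $2\le q\le256$. Given $a_1,\dots,a_t\in\mathbb R^n$, one can compute in $O(nt)$ operations a number $\delta\ge0$ and the nonzero eigenpairs of a matrix $S\succeq0$ of rank less than $q$, such that $\Delta=\sum_la_la_l^\top-S$ satisfies $0\preceq\Delta\preceq\delta I$ and $\operatorname{tr}\Delta=q\delta$.*

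*Proof.* Start with $S=0$ and $\delta=0$, and add the matrices $a_la_l^\top$ in turn. Whenever the rank reaches $q$, let $\sigma$ be the least positive eigenvalue. Subtract $\sigma$ times the orthogonal projector onto the range, and add $\sigma$ to $\delta$. The subtracted matrix lies between $0$ and $\sigma I$ and has trace $q\sigma$. Each update needs $O(nq^2)$ operations and one diagonalization of order at most $q$. ∎

*Proof of Proposition 4.1.* (1) **Spectral bounds.** Drop the subscript $y$. Apply Lemma B.1 with $q=2$ to the rank-one terms of $LI-H$ given by (4). Then $P-H=\Delta$ and $\operatorname{tr}S=L-1-2\delta$. Since $S$ has rank at most one, $\lambda_{\min}(P)=1+2\delta$. Therefore

$$0\preceq\Delta\preceq P/2,\qquad \operatorname{tr}(P^{-1}\Delta)\le\frac{2\delta}{1+2\delta}\le1.$$

Thus $H\preceq P\preceq2H$. The eigenvalues of $P^{-1}H$ are $1-\beta_i$, where $\frac12\ge\beta_1\ge\dots\ge\beta_n\ge0$ and $\sum_i\beta_i\le1$.

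(2) **Conjugate gradients.** Applying $P^{-1}$ costs $O(n)$, so each step costs $O(nt)$. We use two standard facts (Saad, 2003). First, $z_k$ is an $H$-orthogonal projection of $z$, so $\|z_k\|\le\|z\|$. Second, for every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$,

$$\|z_k-z\|\le\max_j|\pi(1-\beta_j)|\,\|z\|.$$

For $k\ge n$ the error is zero. Otherwise, take $\pi(x)=\prod_{i\le k}\big(1-x/(1-\beta_i)\big)$. It vanishes at $1-\beta_j$ for $j\le k$. For $j>k$, the AM–GM inequality gives

$$|\pi(1-\beta_j)|=\prod_{i\le k}\frac{\beta_i-\beta_j}{1-\beta_i}\le\prod_{i\le k}2\beta_i\le(2/k)^k.\qquad∎$$

## C. Derivation of the Localization Algorithm

### C.1. Proof of Lemma 4.2

(1) **Equalizing the weights.** Replace a point of weight $p_l$ by $\lceil tp_l\rceil$ copies, and add arbitrary copies until the size is a power of two. The resulting multiset $X_0$ has at most $4t$ elements. A ball of mass at least $1/20$ contains at least a fraction $\alpha_0=1/80$ of $X_0$.

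Put $b_j=2^{10+\lfloor j/2\rfloor}$ and $\alpha_{j+1}=\alpha_j-1/b_j$. Since $\sum_j1/b_j=1/256$, every $\alpha_j$ exceeds $1/128$.

(2) **Halving.** While $|X_j|>b_j$, divide $X_j$ into blocks of size $b_j$. In each block, repeatedly remove a closest pair and put one of its members in $X_{j+1}$. By sorting the distances within each block, this costs

$$O\big(|X_j|\,b_j(n+\log b_j)\big)=O\big(t\,2^{-j/2}(n+j)\big).$$

These costs sum to $O(nt)$. Let $J$ be the last level.

Call a ball *$j$-heavy* if it contains at least a fraction $\alpha_j$ of $X_j$. Call $N$ a *$(j,A)$-net* if $\operatorname{dist}(z,N)\le A\rho$ for every $j$-heavy ball $B(z,\rho)$.

Suppose a block has $a$ points in $B(z,\rho)$. As long as two of them remain, every removed pair has length at most $2\rho$. So at least $(a-1)/2$ survivors lie in $B(z,3\rho)$. Summing over blocks, if $B(z,\rho)$ is $j$-heavy, then $B(z,3\rho)$ is $(j+1)$-heavy. Hence every $(j+1,A)$-net is a $(j,3A)$-net.

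(3) **Pruning a net.** For each $c$ in a $(j,A)$-net, use selection to find the least $r(c)$ for which $B(c,r(c))$ is $j$-heavy. Scan these balls by increasing radius, keeping each one that is disjoint from those already kept. At most $128$ survive.

If $B(z,\rho)$ is $j$-heavy and $|c-z|\le A\rho$, then $r(c)\le(A+1)\rho$. Some surviving center is within $2r(c)$ of $c$. The surviving centers therefore form a $(j,3A+2)$-net.

(4) **Refining a net.** Let $j<J$, and let $c$ belong to a $(j,A)$-net. For $x\in X_j$ with $x\ne c$, set $v_x=(x-c)/|x-c|$. Apply Lemma B.1 with $q=256$ to the vectors $v_x/\sqrt{|X_j|}$. This gives $S$ with $\operatorname{tr}S\le1$ and $\delta\le1/256$.

Add to the net all points $c\pm R\mathbf e/40$, where $\mathbf e$ ranges over the computed unit eigenvectors of $S$, and $R$ over the order statistics of $\{|x-c|:x\in X_j\}$ whose ranks are multiples of $|X_j|/128$. This adds boundedly many points and costs $O(n|X_j|)$.

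Let $B(z,\rho)$ be $j$-heavy with $r=|c-z|>2\rho$, and put $v=(z-c)/r$. Every $x$ in this ball has $\langle v_x,v\rangle^2\ge3/4$ and $r/2\le|x-c|\le3r/2$. The first inequality gives

$$\langle v,Sv\rangle\ge\frac3{512}-\frac1{256}=\frac1{512}.$$

So some signed eigenvector has inner product at least $1/23$ with $v$. By the second inequality, some listed $R$ lies in $[r/2,3r/2]$. The corresponding new point $c'$ is at distance $\beta r$ from $c$, with $1/80\le\beta\le3/80<1/23$. Consequently,

$$|c'-z|^2\le r^2\big(1-2\beta/23+\beta^2\big)\le\omega^2r^2,\qquad\omega^2=1-1/1840.$$

Doing this for every $c$ produces a $(j,\max(2,\omega A))$-net.

(5) **Returning to level zero.** The set $X_J$ is a $(J,1)$-net. Pruning it costs $O(n|X_J|^2)=O(n|X_J|b_J)=O(nt)$ and gives a $(J,8)$-net of size at most $128$.

Now suppose we have a $(j+1,8)$-net of size at most $128$. It is a $(j,24)$-net. A fixed number of refinements turns it into a $(j,2)$-net of bounded size. Pruning then gives a $(j,8)$-net of size at most $128$. Level $j$ costs $O(n|X_j|)$, so we reach level zero in $O(nt)$ operations. ∎

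### C.2. Proof of Lemma 4.3

(1) **Reduction to one variable.** Parametrize $\gamma$ by arclength. Let $\gamma(s_l)$ be the point nearest $x_l$, at distance $h_l$, so that

$$\cosh d(x_l,\gamma(s))=\cosh h_l\cosh(s-s_l).$$

On the hyperboloid, the left side is a combination of $e^s$ and $e^{-s}$ whose coefficients are Lorentz products. So all $s_l,h_l$ can be found in $O(nt)$ operations.

For $h\ge0$, let $r(\tau)=\operatorname{arccosh}(\cosh h\cosh\tau)$ and $G_h=(r^2/2)'$. The minimizer of $f$ on $\gamma$ is the root of the strictly increasing function $\sum_lw_lG_{h_l}(s-s_l)$.

(2) **A simpler function with nearly the same root.** Let $\beta=\log\cosh h$. For $\tau\ge0$, define

$$\psi(\tau)=\beta\Big(1+\frac\tau{1+\beta}\Big)e^{-2\tau},\qquad \hat G_h(\tau)=\tau+\beta-\psi(\tau),$$

and extend $\hat G_h$ as an odd function. We claim that, for an absolute constant $c>0$,

$$\hat G_h(\tau-c)\le G_h(\tau)\le\hat G_h(\tau+c)\qquad\text{for all }\tau\in\mathbb R.\tag{9}$$

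For $h=0$, both functions are the identity. Let $h>0$. Then $-2\le\psi'/\psi\le-1$, and $\hat G_h$ is continuous and strictly increasing. From (4) and $1-r'^2=\sinh^2h/\sinh^2r$,

$$G_h'-1=\frac{\phi(r)-1}{\tanh^2r}\cdot\frac{\tanh^2h}{\cosh^2\tau}.$$

The first factor is $\asymp1+r$, because its ratio to $1+r$ is continuous and positive, with limits $1/3$ at zero and $1$ at infinity. For $\tau\ge0$, we also have

$$1+r\asymp1+\log\cosh r\asymp1+\beta+\tau,\qquad\tanh^2h=1-e^{-2\beta}\asymp\frac\beta{1+\beta},\qquad\cosh^2\tau\asymp e^{2\tau}.$$

Hence $G_h'-1\asymp\psi$. As $\tau\to\infty$, both $r-\tau-\beta$ and $r(1-r')$ tend to zero. Therefore

$$\tau+\beta-G_h(\tau)=\int_\tau^\infty(G_h'-1)\asymp\int_\tau^\infty\psi\asymp\psi(\tau).$$

Choose $c$ so that the left side always lies in $[e^{-c}\psi(\tau),e^c\psi(\tau)]$. Since $\psi(\tau+c)\le e^{-c}\psi(\tau)$, the upper bound in (9) holds for $\tau\ge0$, and the lower bound holds for $\tau\ge c$. For $0\le\tau<c$, we have $\hat G_h(\tau-c)<0\le G_h(\tau)$. Oddness completes the proof of (9).

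It now suffices to approximate, within a constant, the root of $\Phi(s)=\sum_lw_l\hat G_{h_l}(s-s_l)$.

(3) **Removing the breakpoints.** On either side of $s_l$, the $l$-th summand is a linear combination of the six functions $1,s,e^{\pm2s},se^{\pm2s}$. Maintain an interval containing the root, initially $[\min s_l,\max s_l]$. Call $l$ *active* if $s_l$ is in its interior, and store the sum of all inactive terms by its six coefficients.

Evaluating $\Phi$ at the median active breakpoint takes time proportional to the number of active terms. Cutting the interval there makes at least half of them inactive. After $O(t)$ operations, none is active, and

$$\Phi(s)=-A_{-1}(s)e^{-2s}+(s-c_0)+A_1(s)e^{2s},$$

where $A_{\pm1}$ are affine and nonnegative on the interval. If $c_0$ is in the interior, cut there too, so that $A_0=|s-c_0|$ is also affine on the interval.

(4) **Solving on the last interval.** Test the sign at the midpoint. After translating, and replacing $\Phi(s)$ by $-\Phi(-s)$ if necessary, we may assume that the interval is $[0,2T]$ and that the root $\hat s$ lies in $[0,T]$. These changes preserve the form of $\Phi$. One more test decides whether $\hat s\le1$, in which case we return $0$. Assume then that $1<\hat s\le T$.

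A nonzero affine function $A\ge0$ on $[0,2T]$ satisfies $|A'(s)|/A(s)\le1/s$ on $(0,T]$. At $\hat s$, the largest of the three numbers $A_i(\hat s)e^{2i\hat s}$, $i\in\{-1,0,1\}$, equals the sum of the other two, and $A_0(\hat s)>0$. So the two largest are positive and within a factor of two. Call their indices $i>j$, and set

$$F(s)=\frac{\log A_j(s)-\log A_i(s)}{2(i-j)}.$$

Then $|F(\hat s)-\hat s|\le1$ and $|F'(s)|\le1/s$, so

$$|F(s)-\hat s|\le1+|\log(s/\hat s)|\qquad(1\le s\le T).$$

This remains true when the values of $F$ are clipped to $[1,T]$. Apply the clipped map twice, starting from $1$. The first iterate is at least $1$ and is within $1+\log\hat s$ of $\hat s$. It therefore lies in $[\hat s/6,2\hat s]$, since $1+\log\hat s\le\hat s$ always and $1+\log\hat s\le\hat s/2$ for $\hat s\ge6$. The second iterate is within $1+\log6<3$ of $\hat s$.

We do this for each of the at most three pairs with $A_i,A_j\not\equiv0$ and return the results. ∎

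### C.3. Proof of Proposition 4.4

The operation count follows from Lemmas 4.2 and 4.3. Write $L=L_\mu$, $\lambda=\lambda_\mu$, $d_l=d(\mu,x_l)$ and $\theta=\sqrt{\lambda/L}$. Let $\mathbf e$ be a unit eigenvector of $H_\mu$ for $\lambda$.

(1) **Comparing weights.** Convexity of $d(\cdot,\mu)$ and induction give $d(o,\mu)\le m$. Since $H\succeq I$ everywhere, we also have $d(o,\mu)\le|g_o|\le M$. The triangle inequality now gives $m/2\le M\le2m$.

Define probability weights $p_l^*=w_l\phi(d_l)/L$. We have $1+M+d(o,x_l)\ge1+d_l\ge\phi(d_l)$ and $1+2M\le1+4m\le5L$. Hence

$$p_l\ge p_l^*/5.\tag{10}$$

(2) **Two moment relations.** The property of $N$ in Lemma 4.2 is invariant under translations and dilations, so for the analysis we may assume $\mu=(0,1)$. Let $k_l=k(x_l)=u_l\tanh d_l$, and let $\mathbb E$ and $\mathbb P$ refer to $p^*$. Since $\phi(d)\tanh d=d$, the equation $g_\mu=0$ says that $\mathbb Ek_l=0$. By (3) and (4),

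$$\lambda=L-\sum_lw_l(\phi(d_l)-1)\langle u_l,\mathbf e\rangle^2\ge L\big(1-\mathbb E\langle k_l,\mathbf e\rangle^2\big).$$

Thus

$$\mathbb E\,k_l=0,\qquad\mathbb E\big(1-\langle k_l,\mathbf e\rangle^2\big)\le\theta^2.\tag{11}$$

Let $k^\perp$ denote the component of $k$ orthogonal to $\mathbf e$. We will show that some geodesic $\gamma$ searched by Algorithm 1 satisfies

$$d(\mu,\gamma)\le14,\qquad|k(y)^\perp|\le256\,\theta\quad\text{for all }y\in\gamma.\tag{12}$$

(3) **The case $\theta\ge1/256$.** The second condition in (12) is automatic. The last coordinate of $k_l$ is at least $-1$ and has mean zero. By Markov's inequality, it is at most $1/2$ with probability at least $1/3$. By (1), the corresponding shadows lie in $B(0,\sqrt3)$. This ball has $p$-mass at least $1/15$ by (10).

So some $c\in N$ has $|c|\le8\sqrt3<14$. The geodesic from $c$ to $\infty$ contains $(c,1)$, which is within distance $|c|$ of $\mu$.

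(4) **The case $\theta<1/256$.** Put $a_l=\langle k_l,\mathbf e\rangle\in[-1,1]$. By (11),

$$\mathbb P(a_l>0)\ge\tfrac12\mathbb E|a_l|\ge\tfrac12(1-\theta^2)\ge\tfrac38,\qquad\mathbb P(1-|a_l|>8\theta^2)\le\tfrac18.$$

So the cap $\Omega=\{k:|k|\le1,\ \langle k,\mathbf e\rangle\ge1-8\theta^2\}$ has $p^*$-mass at least $1/4$, and hence $p$-mass at least $1/20$. Every point of $\Omega$ is within $4\theta$ of $\mathbf e$.

We claim that some $c\in N\cup\{\infty\}$ has $|k(c)-\mathbf e|\le128\theta$. Let $\chi_0=|\mathbf e-k(\infty)|$. If $\chi_0\le128\theta$, take $c=\infty$. Otherwise $k(\infty)\notin\Omega$, and $\mathbf e=k(z)$ for some $z\in\mathbb R^{n-1}$.

In this case, (1) shows that $k^{-1}(\Omega)$ is a Euclidean half-ball centered on the boundary $h=0$. So if $k_l\in\Omega$, the shadow $\xi_l$ also satisfies $k(\xi_l)\in\Omega$. For these $l$, we have $\chi(\xi_l)\ge\chi_0-4\theta\ge\chi_0/2$, and (2) gives $|\xi_l-z|\le16\theta/\chi_0^2$.

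Lemma 4.2 provides $c\in N$ with $|c-z|\le128\theta/\chi_0^2$. Put $\delta=|k(c)-\mathbf e|$. Using (2) again,

$$\delta\le\frac{64\theta}{\chi_0^2}\,\chi_0(\chi_0+\delta)\le64\theta+\frac\delta2.$$

This proves the claim. The same argument applies to $-\mathbf e$. The two boundary points obtained are distinct, since $128\theta<1/2$. On the chord joining them, $|k^\perp|\le128\theta$. Its midpoint has norm less than $1/2$, and so is within hyperbolic distance $1$ of $\mu$. This proves (12).

(5) **Bounding the gap.** Let $y\in\gamma$ and $r=d(y,\mu)$. Then $\log_\mu y=\phi(r)k(y)$, and (12) gives

$$\|k(y)\|_\mu^2\le\lambda+L(256\theta)^2=(1+256^2)\lambda.$$

By (6), $\Gamma(y)\le W(r)$ for the fixed increasing function $W(r)=\frac12(1+256^2)e^{2r}\phi(r)^2$.

The minimizer of $f$ on $\gamma$ therefore has $\Gamma\le W(14)$. By Corollary A.2(a), it is within $1+2W(14)$ of $\mu$. Lemma 4.3 returns a point of $\gamma$ within $C$ of this minimizer, and that point has $\Gamma\le W(1+2W(14)+C)$. This is an absolute constant, which proves the result when $m\ge1$.

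If $m<1$, then $L\le2$ and $d(o,\mu)\le m$. Since $\lambda\ge1$, (6) gives $\Gamma(o)\le e^2m^2$, and $o$ is one of the candidates. ∎

## D. Proof of Theorem 4.5

(1) **A clipped step contracts the gap.** Let $\mathcal B$ be the set of tangent vectors at $y$ whose components in the range and kernel of $S_y$ both have length at most $1/5$. On $\mathcal B$ we have $e^{2|v|}\le2$, so (6) gives

$$f(\exp_yv)-f(y)\le U(v):=\langle g_y,v\rangle+\langle v,P_yv\rangle.$$

Since $P_y$ is scalar on each of the two subspaces, the clipped step minimizes $U$ on $\mathcal B$.

Let $\zeta=\log_y\mu$ and $\tau=1/(5(1+|\zeta|))$, so that $\tau\zeta\in\mathcal B$. By $P_y\preceq2H_y$ and (6),

$$U(\tau\zeta)\le\tau\Big(\langle g_y,\zeta\rangle+\frac{\|\zeta\|_y^2}{2(1+|\zeta|)}\Big)\le\tau\big(f(\mu)-f(y)\big).$$

By Corollary A.2(a), each clipped step thus multiplies $\Gamma$ by at most $1-1/(10(1+\Gamma))$.

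(2) **There are boundedly many clipped steps.** Initially $\Gamma\le C\bar m^2\le C$, by Proposition 4.4. By step (1) and Corollary A.2(b), the loop ends after $O(1)$ iterations, each costing $O(nt)$.

Write $\nu_j=\nu(y_j)$. The exit test gives $\nu_0\le1/50$. We also have

$$\nu_0\le5\sqrt{\Gamma(y_0)}\le C\bar m.$$

The first inequality is Corollary A.2(b) when $\Gamma(y_0)\le1/600$, and follows from $\nu_0\le1/50$ otherwise.

(3) **Quadratic convergence.** Suppose $\nu_j\le\eta_j$, which holds for $j=0$. Put $y=y_j$, $v=-z_{k_j}$ and $\gamma(\tau)=\exp_y(\tau v)$. Proposition 4.1 gives $\|v\|_y\le\|g_y\|_y^*$ and $\|g_y+H_yv\|_y^*\le\eta_j\|g_y\|_y^*$. So (7) applies with $E\le\nu_j\le1/50$, and

$$-5\nu_jH_y\preceq H_{\gamma(\tau)}-H_y\preceq5\nu_jH_y.$$

From the identity

$$g_{y_{j+1}}=(g_y+H_yv)+\int_0^1(H_{\gamma(\tau)}-H_y)v\,d\tau,$$

we get $\|g_{y_{j+1}}\|_y^*\le(\eta_j+5\nu_j)\|g_y\|_y^*$. Changing the base point by (7),

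$$\nu_{j+1}\le\frac{(\eta_j+5\nu_j)\nu_j}{(1-2\nu_j)^2}\le7\eta_j\nu_j\le\frac{\eta_{j+1}}{\eta_j}\nu_j,$$

because $\eta_{j+1}=25\eta_j^2$. Induction gives $\nu_j\le\eta_j$ and $\nu_j\le2\nu_0\,2^{-2^j}$ for all $j$. By Corollary A.2(c),

$$d(y_j,\mu)\le3\nu_j\le C\,2^{-2^j}\bar m.$$

(4) **Accuracy and total cost.** By Proposition 4.4, $\bar m/4\le\min(1,M/2)\le\bar m$. The returned point therefore satisfies

$$\nu(y)\le\epsilon\bar m/50,\qquad d(y,\mu)\le3\epsilon\bar m/50.\tag{13}$$

By step (3), the stopping test succeeds by an index $J$ with $2^J\asymp\log(1/\epsilon)$. The definition of $k_j$ gives $k_j=O(2^j/(j+1))$. Hence Step 3 costs

$$O\Big(nt\sum_{j\le J}\frac{2^j}{j+1}\Big)=O\Big(nt\,\frac{2^J}{J+1}\Big)=O\big(nt\,\Lambda(\epsilon)\big).\qquad∎$$

## E. Proof of Theorem 4.6

(1) **The linear solve.** Run preconditioned CG on the system with matrix $H_y$ and right side $a$ for the least number $k$ of steps with $(2/k)^k\le\epsilon/10$. Call the result $\tilde z$. Here $k=O(\Lambda(\epsilon))$. Since $H_y\succeq I$, Proposition 4.1 gives

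$$|\tilde z|\le|a|,\qquad|\tilde z-H_y^{-1}a|\le\epsilon|a|/10.$$

By (13) and Corollary A.2(c), (7) applies from $y$ to $\mu$ with $E\le3\epsilon/50$. Inverting (7) and using $H_y^{-1}\preceq I$,

$$\|H_\mu^{-1}-H_y^{-1}\|_{\rm op}\le(1-2E)^{-2}-1\le6E.$$

Therefore $z=H_\mu^{-1}a$ satisfies $|\tilde z-z|\le\epsilon|a|/2$. We output (5) with $(y,\tilde z)$ in place of $(\mu,z)$, at a further cost of $O(nt)$.

(2) **Changing the vector.** The function $\Theta$ is linear in $z$, and $\log_\mu$ is $1$-Lipschitz in nonpositive curvature. Replacing $z$ by $\tilde z$ at the base point $\mu$ thus changes $\Theta$ by at most $\epsilon\,d(\mu,x)|a|/2$. It changes $\operatorname{grad}_x\Theta$ by at most $\epsilon|a|/2$.

(3) **Changing the base point.** Let $\gamma:[0,1]\to\mathbb H^n$ be the geodesic from $\mu$ to $y$, with velocity $v$. By (13), $|v|\le3\epsilon/50$. With $\tilde z$ parallel along $\gamma$,

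$$\Theta(x;y,\tilde z)-\Theta(x;\mu,\tilde z)=-\int_0^1\langle\tilde z,H^x_{\gamma(\tau)}v\rangle\,d\tau.\tag{14}$$

By (3) and (4), this has absolute value at most $(2+d(\mu,x))|v||a|$.

Now move $x$ at unit speed with the base point fixed. In the notation of (4), $|r'|\le1$, $|u'|\le1/\sinh r$ and $u'\perp u$. The derivative of $H^x$ is

$$\phi'(r)\,r'\,(I-uu^\top)-(\phi(r)-1)(u'u^\top+uu'^\top).$$

Its operator norm is at most $1+(\phi(r)-1)/\sinh r\le2$, and this bound extends to $r=0$ by smoothness. So the gradient of (14) in $x$ has norm at most $2|v||a|$.

(4) **Adding the errors.** The error for $x_l$ is at most $w_l\big(\frac12+\frac6{50}\big)\epsilon|a|\le\epsilon w_l|a|$. With $d_l=d(\mu,x_l)$, the error for $w_l$ is at most

$$\Big(\frac{d_l}2+\frac3{50}(2+d_l)\Big)\epsilon|a|\le\epsilon(1+d_l)|a|.$$

Rescaling distances gives the statement for general $K<0$. ∎
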